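\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\inn}{\operatorname{int}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{center}
{\bf\LARGE Concentration Before Mixing:\\[4pt]
Gibbs Samplers and Hyperfinite Graphs}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Markov chain may estimate a given expectation long before it mixes.
We study when this happens for the systematic-scan Gibbs sampler of a
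Markov random field with bounded interactions on a bounded-degree graph
with $n$ vertices. Spins may be continuous, and no decay of correlations
is assumed. On hyperfinite graphs, which include lattices and planar
graphs, we show that from every starting point the law of the chain is
at most $e^{\rho n}$ times the target after a number of sweeps that
depends on $\rho>0$ but not on $n$. Hence every function that is
exponentially concentrated at equilibrium mixes, to any fixed accuracy,
in a bounded number of sweeps. This principle characterizes
hyperfiniteness: on every other bounded-degree graph sequence it fails
for chromatic scans of some Ising model. For chromatic scans and
Lipschitz functions, exponential concentration is also necessary. Our
bound on the number of sweeps is exponential in a width parameter of the
graph. Whenever this width exceeds a logarithmic threshold, a
low-temperature Ising model matches the exponent up to a logarithmic
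factor and a constant rescaling of $\rho$. On $\Z^d$, $d\ge2$, the worst
case at a fixed low temperature is $\exp(\Theta(\rho^{1-d}))$ sweeps. We
give applications to exponential families, normalizing constants and
Bayesian image restoration.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) is used to compute expectations, while
most of its theory concerns convergence of the entire distribution. For
graphical models the two goals can be far apart. The Gibbs sampler
\cite{GG} for a field on a grid of $n$ pixels can need
$e^{c\sqrt n}$ sweeps to mix, yet it is routinely stopped after a number
of sweeps that does not grow with the image.

Rabinovich, Ramdas, Jordan and Wainwright \cite{RRJW} proposed measuring
convergence one function at a time. They introduced the $f$-mixing time
and showed that it controls the concentration of empirical averages of
$f$. Their bounds on this time use the eigenvectors of a finite
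reversible chain, which are rarely available in high dimension. They
asked for the $f$-mixing times of the chains used in statistical physics
and applied statistics, and for a theory that covers continuous
variables and systematic scans.

This paper addresses these questions through the following principle:
\begin{quote}
\emph{If $f$ is exponentially concentrated under the target, then the
Gibbs sampler finds its value in a bounded number of sweeps, from any
start.}
\end{quote}
The hypothesis does not mention the chain. In physical terms it says
that there is no first-order phase transition in the direction of $f$,
and convexity makes it hold at most parameter values. The obstacle is
metastability: the chain might linger in a set of exponentially small
probability. We show that, for bounded degrees and bounded interactions,
the graph alone decides whether this is possible. The principle holds
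for all models on a sequence of graphs exactly when the sequence is
hyperfinite. We also identify the graph parameter that governs the
number of sweeps.

\subsection{Preliminaries}

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$,
where $\Delta\ge2$. Each vertex $v$ carries a spin $x_v$ in a standard
Borel space with an arbitrary probability measure $\lambda_v$. A
\emph{model of strength $\beta>0$} on $G$ is a distribution
\begin{equation}\label{eq:model}
\pi(dx)\propto\exp\Big\{-\sum_{C}U_C(x_C)\Big\}\prod_{v}\lambda_v(dx_v),
\qquad \sum_{C\supset e}\osc(U_C)\le\beta\quad\text{for all }e\in E .
\end{equation}
Here $C$ ranges over cliques with at least two vertices, and
$\osc=\sup-\inf$. External fields and single-site likelihoods are part
of $\lambda_v$ and need not be bounded. Hard constraints between spins
are excluded.

A \emph{sweep} of the Gibbs sampler visits the vertices once each, in a
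fixed order, and redraws each spin from its conditional law given the
others. We write $P$ for the kernel of one sweep and $X_t$ for the state
after $t$ sweeps. In general $P$ is not reversible. A scan is
\emph{chromatic} if $V$ is partitioned into at most $\Delta+1$
independent sets that are updated one after another, as in the
checkerboard scan. Following \cite{RRJW}, for $f$ with values in $[0,1]$
and mean $\mu=\pi(f)$ we put
\[
T_f(\epsilon)=\min\Big\{t\ge1:\ \sup_x|P^tf(x)-\mu|\le\epsilon\Big\}.
\]
The supremum is nonincreasing in $t$. We call $f$
\emph{$\Lambda$-Lipschitz} if changing one spin changes $f$ by at most
$\Lambda/n$.

\begin{defn}[Depth and width]
The \emph{depth} $D(H)$ of a graph is $0$ if $H$ has no edges. It is the
largest depth of a component if $H$ is disconnected, and otherwise it is
$1+\min_eD(H-e)$. The \emph{width} of $G$ at scale $\eta>0$ is
\[
w_G(\eta)=\min\{D(G-F):\ F\subset E,\ |F|\le\eta n\}.
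\]
\end{defn}

Depth is also known as the edge ranking number. Induction on the number
of edges gives
\begin{equation}\label{eq:depth}
D(H')\le D(H)\ \text{ for subgraphs }H'\subset H,\qquad
D(H)\le D(H-F)+|F|,
\end{equation}
and shows that each component of $H$ has at most $2^{D(H)}$ vertices.

\begin{defn}[Hyperfiniteness \cite{Elek}]
A family of graphs is \emph{hyperfinite} if for every $\eta>0$ there is
an $M$ such that each member can be cut into components of at most $M$
vertices by deleting at most $\eta|V|$ edges.
\end{defn}

Thus a family is hyperfinite if and only if $w_G(\eta)$ is bounded over
the family for every $\eta>0$.

\subsection{Related work}

Rapid global mixing is usually derived from some form of correlation
decay; see \cite{CLV,YK} for recent results. Without such a hypothesis,
the available bounds are exponential in the cutwidth or in the separator
sizes of the whole graph \cite{BKMP,Chen}. Our
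Lemma~\ref{lem:tensor} is a bound of this known type, obtained from the
Holley--Stroock perturbation argument \cite{HS}. Discarding a small part
of the graph first is the idea behind approximation schemes for planar
problems \cite{LT,JS}, which use purpose-built algorithms. Parameters
close to our width are studied in \cite{DS}.

The closest precursor of our upper bound is Holley's theorem
\cite{Holley}. For translation-invariant Glauber dynamics on $\Z^d$ with
a translation-invariant initial law, the free energy density decreases
and every limit point is a Gibbs measure. Shriver \cite{Shriver} extends
the method to other groups, and Liu et al.\ \cite{LMRRW} use entropy
dissipation to obtain guarantees for slowly mixing chains. Our bound is
quantitative, requires no symmetry, and controls the probability of
every event.

Passing from a defective logarithmic Sobolev inequality to a kernel
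bound is classical for reversible semigroups \cite{DaSi}. To do so for
scans, we prove a version of the detectability lemma \cite{AALV,AAV} in
which the loss of norm is exponential in the Dirichlet form. Its proof
builds on the commutation step in \cite{AAV}.

Our lower bounds come from nucleation. On $\Z^d$, the time
$\exp(\Theta(h^{1-d}))$ needed to leave the wrong phase of a
low-temperature Ising model in a field $h$ is due to Schonmann
\cite{Sch}, and Proposition~\ref{prop:lattice} is an elementary version
of that phenomenon. The new point in Theorem~\ref{thm:lower} is that a
nucleation barrier can be found in every graph of large width. Finally,
Corollary~\ref{cor:bayes} uses the information argument of El Alaoui and
Montanari \cite{EAM}, who analyze local algorithms for independent
priors on amenable graphs.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the upper bounds, the lower bounds and the
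characterization. Section~\ref{sec:apps} gives statistical applications
in which no concentration hypothesis is needed. The main proofs are in
Section~\ref{sec:proofs}. The appendices contain the lattice lower bound
and the proofs of the applications.

\section{Main results}\label{sec:main}

\subsection{Master bound}

For $\rho>0$, define
\begin{equation}\label{eq:trho}
t_\rho=\Big\lceil 50\,\Delta^4(1+\beta)\,e^{\beta w_G(\eta)}
\log\frac1\eta\Big\rceil,
\qquad\text{where }\eta=\min\Big\{\frac12,\frac{\rho}{16\Delta\beta}\Big\}.
\end{equation}

\begin{thm}\label{thm:master}
For every model of strength $\beta$ on $G$, every scan order, every
starting point $x$ and every $t\ge t_\rho$,
\[
P^t(x,A)\le e^{\rho n}\,\pi(A)\qquad\text{for all events }A .
\]
\end{thm}

On a hyperfinite family, $t_\rho$ is bounded independently of $n$. The
theorem says nothing about events of probability $1/2$, so it is
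compatible with very slow mixing. It does transfer to the chain every
exponential tail bound that holds at equilibrium, with an arbitrarily
small loss in the rate.

\subsection{Bounds on $f$-mixing times and concentration}

\begin{cor}\label{cor:conc}
In the setting of Theorem~\ref{thm:master}, suppose that $f$ takes
values in $[0,1]$ and that $\pi(|f-a|>\epsilon)\le e^{-2\rho n}$ for
some $a\in[0,1]$.
\begin{enumerate}
\item[(a)] For all $x$ and $t\ge t_\rho$, we have
$\P_x(|f(X_t)-a|>\epsilon)\le e^{-\rho n}$. If $e^{-\rho n}\le\epsilon$,
then $T_f(4\epsilon)\le t_\rho$.
\item[(b)] For all $x$ and all positive multiples $N$ of $t_\rho$,
\[
\P_x\Big(\Big|\frac1N\sum_{t=t_\rho}^{t_\rho+N-1}f(X_t)-a\Big|>2\epsilon\Big)
\le\exp\Big\{-\frac N{t_\rho}\big(\epsilon\rho n-\log2\big)\Big\}.
\]
\end{enumerate}
\end{cor}

The Hoeffding bound of \cite{RRJW} has an exponent of order
$\epsilon^2N/T_f$. For fixed $\epsilon$ and $\rho$ on a hyperfinite
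family, the exponent in (b) is larger by a factor of order $n$.

\subsection{Examples}

\paragraph{Lattices.}
Let $G$ be a subgraph of $\Z^d$, $d\ge2$, and let $L$ be the least power
of two with $L\ge d/\eta$. A randomly shifted partition into cubes of
side $L$ cuts at most $\eta n$ edges on average. Repeated halving shows
that each cube has depth at most $2dL^{d-1}$. Hence
\begin{equation}\label{eq:latticeupper}
t_\rho\le\exp\big(C_{d,\beta}\,\rho^{1-d}\big)\qquad\text{for }\rho\le1/2 .
\end{equation}

\paragraph{Planar graphs.}
By the planar separator theorem, removing $O(n/\sqrt r)$ vertices leaves
components with at most $r$ vertices \cite{LT}. Recursive separation
shows that these components have depth $O(\Delta\sqrt r)$. So
$w_G(\eta)\le C_\Delta/\eta$, and $t_\rho\le\exp(C_{\Delta,\beta}/\rho)$
for $\rho\le1/2$.

\paragraph{Random functions.}
A random function on the cycle mixes faster than the walk itself
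\cite{RRJW}. Here is a counterpart for an arbitrary model
\eqref{eq:model}. Let $g_1,\dots,g_n$ be any functions of the
configuration with values in $[-1,1]$. Put
$f=\frac12+\frac1{2n}\sum_i\xi_ig_i$, where the $\xi_i$ are independent
fair signs. Hoeffding's inequality gives
$\E_\xi\,\pi(|f-\frac12|>\epsilon)\le2e^{-2\epsilon^2n}$. So, with
probability at least $1-2e^{-\epsilon^2n}$ over the signs,
Corollary~\ref{cor:conc} applies with $\rho=\epsilon^2/2$. This holds
even at a first-order transition, and the starting point may depend on
the signs.

\subsection{Lower bounds}

The width is the right parameter on every bounded-degree graph.

\begin{thm}\label{thm:lower}
There are constants $c,C>0$, depending only on $\Delta$, with the
following property. Let $\eta\in(0,1/2]$, and suppose that both $\beta$
and $w_G(\eta)$ are at least $C\log(1/\eta)$. Then there are a
ferromagnetic Ising model of strength $\beta$ on $G$, with external
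fields and possibly some zero couplings, and a $(C/\eta)$-Lipschitz
function $f$ with values in $[0,1]$, such that for every chromatic scan
\[
\pi(f<1)\le e^{-c\beta\eta n}
\qquad\text{and}\qquad
T_f(1/2)\ge\exp\Big\{\frac{c\,\beta\,w_G(\eta)}{\log(1/\eta)}\Big\}.
\]
\end{thm}

For comparison, when $n$ is large, Corollary~\ref{cor:conc} gives
$T_f(1/2)\le\exp\{C'\beta w_G(c'\eta)\}$ for every model of strength
$\beta$ and every $f$ with this degree of concentration. On lattices the
logarithm can be removed and the temperature can be held fixed.

\begin{prop}\label{prop:lattice}
For each $d\ge2$ there are constants $\beta,c,C>0$ such that the
following holds for all integers $R\ge L\ge C$. On the box
$\{1,\dots,R\}^d$ there are an Ising model of strength $\beta$ and a
$C$-Lipschitz function $f$ with values in $[0,1]$ such that
$\pi(f<1)\le e^{-cn/L}$ and, for every scan order,
$T_f(1/2)\ge e^{cL^{d-1}}$.
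\end{prop}

Taking $\rho$ of order $1/L$ shows that the exponent in
\eqref{eq:latticeupper} is optimal up to a constant.

\subsection{A characterization}

Let $G_k$ be graphs of degree at most $\Delta$ with $n_k\to\infty$
vertices. Let $\pi_k$ be models on $G_k$ of a common strength, and let
$f_k$ be functions with values in $[0,1]$ and means $\mu_k$. We say that
$(f_k)$ is \emph{exponentially concentrated} if
\[
\limsup_k\frac1{n_k}\log\pi_k(|f_k-\mu_k|>\epsilon)<0
\qquad\text{for every }\epsilon>0 .
\]
We say that it \emph{mixes in constant time} if
$\limsup_kT_{f_k}(\epsilon)<\infty$ for every $\epsilon>0$.

\begin{thm}\label{thm:char}
\begin{enumerate}
\item[(a)] If $(G_k)$ is hyperfinite, then for all such models and all
scan orders, every exponentially concentrated sequence mixes in constant
time.
\item[(b)] If $(G_k)$ is not hyperfinite, there are ferromagnetic Ising
models of a common strength and a uniformly Lipschitz, exponentially
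concentrated sequence that does not mix in constant time under any
choice of chromatic scans.
\item[(c)] On any $(G_k)$, a uniformly Lipschitz sequence that mixes in
constant time under chromatic scans is exponentially concentrated.
\end{enumerate}
\end{thm}

If the free energy $\lim_kn_k^{-1}\log\pi_k(e^{\theta n_kf_k})$ exists,
then exponential concentration is equivalent to its differentiability at
$\theta=0$ \cite{Ellis}. In that case, for chromatic scans on
hyperfinite graphs, a Lipschitz observable mixes in constant time
exactly when it has no first-order transition.

\section{Statistical applications}\label{sec:apps}

\subsection{Exponential families and normalizing constants}

Let $f$ take values in $[0,1]$, and put
\[
\pi_\theta\propto e^{\theta nf}\pi,\qquad
\psi(\theta)=\frac1n\log\pi(e^{\theta nf}),\qquad
\mu(\theta)=\psi'(\theta)=\pi_\theta(f).
\]
Assume that $\pi_\theta$ is a model of strength $\beta$ on $G$ for each
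$\theta\in[0,1]$, and let $P_\theta$ be its sweep kernel. Monte Carlo
maximum likelihood requires $\mu(\theta)$, and path sampling \cite{GM}
integrates it to obtain $\psi(1)$.

\begin{cor}\label{cor:family}
Let $h=1/J$ for an integer $J\ge1$, let $\rho=h^2$, and let
$t\ge t_\rho$. For every scan order the following hold.
\begin{enumerate}
\item[(a)] We have
$\int_0^1\sup_x|P_\theta^tf(x)-\mu(\theta)|\,d\theta\le3h$. In
particular, $T_f(\epsilon)\le t_\rho$ outside a set of parameters of
measure at most $3h/\epsilon$.
\item[(b)] Let $X^{(0)}$ be arbitrary, and obtain $X^{(j)}$ from
$X^{(j-1)}$ by $t$ sweeps at parameter $jh$. With probability at least
$1-2Je^{-h^2n}$,
\[
\Big|h\sum_{j=1}^Jf(X^{(j)})-\psi(1)\Big|\le4h .
\]
\end{enumerate}
\end{cor}

On a hyperfinite family, one annealing run with a bounded number of
sweeps therefore computes the log normalizing constant per vertex to any
fixed accuracy. The path may cross phase transitions of any order.

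\subsection{Bayesian image restoration}

Let $X^*\in\{-1,1\}^V$ be drawn from a model of strength $\beta$, and
observe $Y=\sqrt s\,X^*+Z$, where $Z$ is an independent standard
Gaussian vector. The posterior $\pi_Y$ differs from the prior only in
the measures $\lambda_v$, so it also has strength $\beta$. Let
$m^{x,t}_v(Y)$ be the mean spin at $v$ after $t$ posterior sweeps from
$x$. At most noise levels, the whole posterior mean image is reached in
constant time.

\begin{cor}\label{cor:bayes}
Fix a hyperfinite family of bounded degree, and fix $\beta,\epsilon>0$
and $0<s_0<s_1$. There are $T$ and $n_0$ such that, for every graph in
the family with $n\ge n_0$, every such prior, every scan order and every
$t\ge T$,
\[
\int_{s_0}^{s_1}\E\Big[\max_x\frac1n\sum_v
\big|m_v^{x,t}(Y)-\E[X^*_v\mid Y]\big|\Big]\,ds\le\epsilon .
\]
\end{cor}

The prior may be frustrated, inhomogeneous and at low temperature. The
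maximum inside the expectation allows the initialization to depend on
the data.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:master}}

Norms and inner products are those of $L^2(\pi)$. Let $\Pi_v$ be
conditional expectation given all spins other than $x_v$, and let
$Q_v=1-\Pi_v$. These are orthogonal projections, and those at
nonadjacent vertices commute. An update at $v$ sends the law $u\pi$ to
$(\Pi_vu)\pi$. Put
\[
\Dir(\varphi)=\sum_v\|Q_v\varphi\|^2=\sum_v\pi(\Var_v\varphi),\qquad
\Ent_\pi(g)=\pi(g\log g)-\pi(g)\log\pi(g),
\]
where a subscript $v$ refers to the conditional law of $x_v$. Let
$b=4\Delta\beta$. Call a positive function \emph{regular} if changing
one spin changes its logarithm by at most $b$.

We use two lemmas, which are proved below.

\begin{lem}[One sweep]\label{lem:sweep}
Let $v_1,\dots,v_n$ be any ordering of $V$, let $u\in L^2(\pi)$, and
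suppose that $u'=\Pi_{v_n}\cdots\Pi_{v_1}u\neq0$. Then
\[
\log\|u\|^2-\log\|u'\|^2\ge\frac1{3\Delta^3}\,
\Dir\Big(\frac{u'}{\|u'\|}\Big).
\]
\end{lem}

\begin{lem}[Defective logarithmic Sobolev inequality]\label{lem:lsi}
If $\varphi$ is regular and $\|\varphi\|=1$, then for every $\eta>0$,
\[
\Ent_\pi(\varphi^2)\le(2+2b)\,e^{\beta w_G(\eta)}\,\Dir(\varphi)+3b\eta n .
\]
\end{lem}

Let $p_v$ be the conditional density of $x_v$ with respect to
$\lambda_v$. By \eqref{eq:model}, $\log p_v$ changes by at most
$\Delta\beta$ when $x_v$ changes, and by at most $2\beta$ when one
neighboring spin changes. With respect to $\lambda=\prod_v\lambda_v$,
one sweep has density
\[
k(x,y)=\prod_vp_v(y_v\mid y_{<v},x_{>v}),
\]
where $<$ is the scan order. Changing one coordinate of $y$ changes
$\log k$ by at most $3\Delta\beta$, and it changes
$\log(d\pi/d\lambda)$ by at most $\Delta\beta$. Mixtures of regular
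functions are regular. Hence $u_t=dP^t(x,\cdot)/d\pi$ is regular for all
$t\ge1$. Since $\pi(u_t)=1$, it follows that $u_t\le e^{bn}$.

Put $r_t=\log\|u_t\|^2$ and $\varphi_t=u_t/\|u_t\|$. Then $r_1\le bn$.
Jensen's inequality under $\varphi_t^2\pi$ gives
\[
\Ent_\pi(\varphi_t^2)=-2\,\pi\Big(\varphi_t^2\log\frac1{\varphi_t}\Big)
\ge-2\log\pi(\varphi_t)=r_t .
\]
Take $\eta$ as in \eqref{eq:trho}, and set
\[
\tau=1+3\Delta^3(2+2b)e^{\beta w_G(\eta)}
\le24\Delta^4(1+\beta)e^{\beta w_G(\eta)} .
\]
Lemma~\ref{lem:lsi} for $\varphi_{t+1}$, followed by
Lemma~\ref{lem:sweep}, yields
$r_{t+1}-3b\eta n\le(\tau-1)(r_t-r_{t+1})$. Equivalently,
\[
r_{t+1}-3b\eta n\le(1-1/\tau)(r_t-3b\eta n).
\]
At time $s=1+\lceil\tau\log(1/\eta)\rceil$ we therefore have
$r_s\le4b\eta n\le\rho n$, for every start $x$.

The same bound holds for the density $u^*_s$ of $s$ sweeps in the
reverse order, started at any $y$. Applying detailed balance to each
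update shows that the reverse sweep is the adjoint of $P$. Hence
\[
\frac{dP^{2s}(x,\cdot)}{d\pi}(y)=\langle u_s,u_s^*\rangle
\le\|u_s\|\,\|u_s^*\|\le e^{\rho n}.
\]
Further sweeps preserve this bound because $\pi P=\pi$. Finally,
$2s\le2\tau\log(1/\eta)+4\le t_\rho$. \qed

\subsubsection{Proof of Lemma~\ref{lem:sweep}}

Fix a set $I\subset V$ whose members are at mutual distance at least
three. For $v\in I$, let $c_v(i)=0$ if $v$ is not among
$v_1,\dots,v_i$. Otherwise let $c_v(i)=1/(1+j)$, where $j$ is the number
of neighbors of $v$ that come after $v$ in this list. Define
\[
M_i=\prod_{v\in I}\big(1+c_v(i)Q_v\big),
\]
a product of commuting positive operators, with $M_0=1$. We claim that
\begin{equation}\label{eq:lyap}
\Pi_zM_i\Pi_z\preceq M_{i-1}\qquad\text{for }z=v_i .
\end{equation}

At most one $v\in I$ is equal or adjacent to $z$. If there is none, then
$M_i=M_{i-1}$ commutes with $\Pi_z$, and \eqref{eq:lyap} is clear.
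Otherwise the remaining factors are unchanged and commute with both
$\Pi_z$ and $Q_v$. It then suffices to show that
\[
\Pi_z(1+c'Q_v)\Pi_z\preceq1+cQ_v,\qquad c=c_v(i-1),\quad c'=c_v(i).
\]
If $z=v$, or if $v$ has not yet been updated, the left side equals
$\Pi_z$, and the inequality holds. In the remaining case,
$1/c'=1/c+1$. For any $g$ we have
$\|Q_v\Pi_zg\|\le\|Q_vg\|+\|Q_zg\|$, so Cauchy--Schwarz gives
\[
c'\|Q_v\Pi_zg\|^2\le c\|Q_vg\|^2+\|Q_zg\|^2 .
\]
Adding $\|\Pi_zg\|^2$ to both sides proves \eqref{eq:lyap}.

Iterating \eqref{eq:lyap} gives $\|u\|^2\ge\langle u',M_nu'\rangle$.
Since $1+c_v(n)\ge1+\frac1{\Delta+1}\ge e^{1/(\Delta+2)}$, we have
\[
M_n\succeq\exp\Big\{\frac1{\Delta+2}\sum_{v\in I}Q_v\Big\}.
\]
Let $\varphi=u'/\|u'\|$. Jensen's inequality for the spectral measure of
$\sum_{v\in I}Q_v$ at $\varphi$ now gives
\[
\log\frac{\|u\|^2}{\|u'\|^2}\ge\frac1{\Delta+2}\sum_{v\in I}\|Q_v\varphi\|^2 .
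\]
Greedy coloring partitions $V$ into $\Delta^2+1$ such sets $I$. Average
over them, and use $(\Delta+2)(\Delta^2+1)\le3\Delta^3$. \qed

\subsubsection{Proof of Lemma~\ref{lem:lsi}}

\begin{lem}\label{lem:tensor}
If $\nu$ is a model of strength $\beta$ on a graph $H$, and $g$ is
bounded and bounded away from zero, then
$\Ent_\nu(g)\le e^{\beta D(H)}\sum_v\nu(\Ent_vg)$.
\end{lem}

\begin{proof}
We follow the recursion that defines depth. A single vertex gives
equality. If $H$ is disconnected, then $\nu$ is a product over the
components, and we use tensorization of entropy.

Otherwise choose $e$ with $D(H-e)=D(H)-1$. Dropping all $U_C$ with
$C\supset e$ gives a model $\nu'$ on $H-e$, and
$a\le d\nu/d\nu'\le ae^\beta$ for some $a>0$. Let
$\Psi(g,z)=g\log(g/z)-g+z\ge0$. Then $\Ent_\nu(g)$ is the infimum of
$\nu(\Psi(g,z))$ over constants $z>0$, and $\nu(\Ent_vg)$ is the same
infimum over positive functions $z$ that do not depend on $x_v$. Thus
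passing from $\nu'$ to $\nu$ multiplies the global entropy by at most
$ae^\beta$, and each local term by at least $a$. The constant grows by
at most a factor $e^\beta$.
\end{proof}

Let $F$ attain $w_G(\eta)$, and let $S$ contain one endpoint of each
edge of $F$. Then $|S|\le\eta n$, and $D(G-S)\le w_G(\eta)$ by
\eqref{eq:depth}. With $g=\pi(\varphi^2\mid x_S)$, the chain rule reads
\[
\Ent_\pi(\varphi^2)=\Ent_\pi(g)
+\pi\big(\Ent_{\pi(\cdot\mid x_S)}(\varphi^2)\big).
\]
The function $g$ is the ratio of the marginal densities of
$\varphi^2\pi$ and $\pi$ on $S$. Changing one spin changes the
logarithms of these densities by at most $2b+\Delta\beta$ and
$\Delta\beta$, respectively. Since $\pi(g)=1$, we obtain
$g\le e^{3b|S|}$, and so $\Ent_\pi(g)\le3b\eta n$.

Given $x_S$, the remaining spins form a model of strength $\beta$ on
$G-S$. By Lemma~\ref{lem:tensor}, the second term is at most
$e^{\beta w_G(\eta)}\sum_v\pi(\Ent_v\varphi^2)$.

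It remains to show that $\Ent_v(\varphi^2)\le(2+2b)\Var_v\varphi$. The
function $\omega(s)=s^2\log s^2-s^2+1$ satisfies
$\omega(1)=\omega'(1)=0$ and $\omega''(s)=4\log s+4$. Hence
$\omega(s)\le(2+2b)(s-1)^2$ on $(0,e^b]$. Regularity gives
$\varphi/\Pi_v\varphi\le e^b$. Taking $z=(\Pi_v\varphi)^2$ in the
variational formula above, we conclude that
\[
\Ent_v(\varphi^2)\le(\Pi_v\varphi)^2\,
\Pi_v\Big[\omega\Big(\frac{\varphi}{\Pi_v\varphi}\Big)\Big]
\le(2+2b)\Var_v\varphi .
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:conc}}

The tail bound in (a) is Theorem~\ref{thm:master} for the event
$A=\{|f-a|>\epsilon\}$. Both $P^tf(x)$ and $\mu$ are then within
$\epsilon+e^{-\rho n}$ of $a$, which gives the bound on $T_f$.

For (b), we thin the chain as in \cite{RRJW}. Split the $N$ times into
residue classes modulo $t_\rho$, and let $B_j$ count the visits to $A$
in class $j$. Each time in a class is a visit with conditional
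probability at most $e^{-\rho n}$, given the earlier states in that
class. Hence $\E e^{\rho nB_j}\le2^{N/t_\rho}$. By convexity, the total
$B=\sum_jB_j$ satisfies $\E e^{\rho nB/t_\rho}\le2^{N/t_\rho}$. The
deviation in (b) forces $B>\epsilon N$, and Markov's inequality finishes
the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first find a subgraph in which all sets of small weight expand. We
then place a metastable Ising model on it. For a set of vertices $A$ in
a graph $H$, let $\partial A$ be the set of edges of $H$ that leave $A$.
For vertex weights $m$, let $m(A)=\sum_{v\in A}m(v)$. Constants in this
subsection depend only on $\Delta$.

\begin{defn}
An \emph{$(\eta,K)$-core} of $G$ is a subgraph $H$, with vertex set $U$,
together with weights $m:U\to[\eta,\Delta+1]$, such that
$m(U)\ge\eta n/2$ and
\begin{equation}\label{eq:core}
|\partial A|\ge m(A)/12\qquad\text{for all }A\subset U\text{ with }m(A)\le K .
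\end{equation}
\end{defn}

\begin{lem}\label{lem:core}
Let $\eta\in(0,1/2]$ and $K\ge1$. If
$w_G(\eta)>K\lceil\log_2(\Delta/\eta)\rceil$, then $G$ has an
$(\eta,K)$-core.
\end{lem}

\begin{proof}
Suppose that there is no core. We show that every $F\subset E$ with
$|F|>\eta n$ can be replaced by a set $F'$ with
\[
|F'|\le|F|/2,\qquad D(G-F')\le D(G-F)+K .
\]
Starting from $F=E$, at most $\lceil\log_2(\Delta/\eta)\rceil$
replacements then contradict the hypothesis.

Let $m(v)$ be $\eta$ plus the number of edges of $F$ at $v$, so that
$m(V)\le3|F|$. Start with $U=V$. As long as some nonempty $A\subset U$
with $m(A)\le K$ has fewer than $m(A)/12$ edges to $U\setminus A$, mark
those edges and remove $A$ from $U$. In total, at most
$m(V)/12\le|F|/4$ edges are marked.

At the end, the induced graph $G[U]$ satisfies \eqref{eq:core}. It is
not a core, so $m(U)<\eta n/2<|F|/2$. Hence at most $|F|/4$ edges of $F$
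lie inside $U$. Let $F'$ consist of these edges and the marked edges.

The graph $G-F'$ is the disjoint union of $G[U]-F$ and the graphs $G[A]$
for the removed sets $A$. Each $G[A]$ contains at most $K$ edges of $F$.
The depth bound follows from \eqref{eq:depth}.
\end{proof}

\begin{lem}\label{lem:ising}
Let $H$ be an $(\eta,K)$-core whose components have at most $M$
vertices. Suppose that $\eta\le1/2$, $K\ge2(\Delta+1)$ and
$\beta\ge C_0\log(1/\eta)$, where $C_0$ is sufficiently large. Put
$\kappa=\beta K/(96\Delta)$. There are a ferromagnetic Ising model of
strength $\beta$ on $G$ and a $3(\Delta+1)/\eta$-Lipschitz function $f$
with values in $[0,1]$ such that, for every chromatic scan,
\[
\pi(f<1)\le e^{-\beta\eta n/384},\qquad
T_f(1/2)\ge c_0\max\{e^\kappa/M,\ \kappa\},
\]
where $c_0>0$ is a constant.
\end{lem}

\begin{proof}
Choose $C_0$ so that $\beta\ge384$, $\Delta e^{-\beta}\le\eta$ and
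$e^{-\beta/4}\le4^{-12}\eta$. Spins outside $U$ are independent and play
no role. Identify a configuration on $U$ with its set $A$ of plus spins,
and define
\[
\pi(A)\propto W(A)=\exp\Big\{-\beta|\partial A|+\frac{\beta\,m(A)}{24}\Big\},
\qquad
f(A)=\min\Big\{1,\frac{4\,m(A)}{3\,m(U)}\Big\}.
\]
The Lipschitz bound follows from $m(v)\le\Delta+1$ and
$m(U)\ge\eta n/2$.

\emph{Equilibrium.}
By \eqref{eq:core}, every component of $H$ has weight greater than
$K\ge1$. So there are at most $m(U)$ components, and each edge set is
the boundary of at most $2^{m(U)}$ configurations. Therefore
\[
\sum_Ae^{-\beta|\partial A|}\le2^{m(U)}(1+e^{-\beta})^{\Delta n/2}
\le e^{2m(U)} .
\]
If $f(A)<1$, then $m(U\setminus A)>m(U)/4$, and so
$W(A)/W(U)\le e^{-\beta|\partial A|-\beta m(U)/96}$. Summing over $A$
gives $\pi(f<1)\le e^{-\beta m(U)/192}$. This proves the first claim,
and it also gives $\mu\ge1-e^{-2}>5/6$.

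\emph{Droplets.}
Call a nonempty connected set $\gamma\subset U$ with $m(\gamma)\le K$ a
\emph{droplet}. By \eqref{eq:core},
\[
W(\gamma)\le e^{-\beta|\partial\gamma|/2},\qquad
|\gamma|\le12|\partial\gamma|/\eta .
\]
Consider site percolation on $H$ in which each vertex is closed with
probability $\eta$. For a droplet $\gamma\ni v$, the probability that
the open cluster of $v$ equals $\gamma$ is at least
\[
(1-\eta)^{|\gamma|}\eta^{|\partial\gamma|}
\ge(4^{-12}\eta)^{|\partial\gamma|}\ge e^{-\beta|\partial\gamma|/4}.
\]
These events are disjoint. Summing over droplets, we obtain
\begin{equation}\label{eq:droplet}
\sum_{\gamma\ni v,\ |\partial\gamma|\ge j}W(\gamma)\le e^{-\beta j/4}
\qquad\text{for all real }j\ge0 .
\end{equation}

\emph{A restricted chain.}
Let $\Omega$ consist of the sets $A$ all of whose connected components
have weight at most $K/(2\Delta)$. This family is closed under taking
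subsets. Let $\hat\pi=\pi(\cdot\mid\Omega)$. The weight $W$ factorizes
over the components of $A$. Removing the component of $v$ and applying
\eqref{eq:droplet} with $j=1$ gives
$\hat\pi(v\in A)\le e^{-\beta/4}\le1/16$.

Run the sampler $X$ from $\emptyset$, and run a chain $\hat X$ from
$\hat\pi$. At each update, both chains use the same uniform variable and
choose plus if it is below the conditional probability of plus under
$\pi$. The only difference is that $\hat X$ \emph{rejects} any move that
would leave $\Omega$. Thus $\hat X$ is the Gibbs sampler for $\hat\pi$,
and it has law $\hat\pi$ after every update.

Suppose that a rejection occurs at $u$ from the state $A$. The component
of $u$ in $A\cup\{u\}$ has weight greater than $K/(2\Delta)$ and at most
$\Delta\cdot K/(2\Delta)+\Delta+1\le K$. It is therefore a droplet with
boundary at least $K/(24\Delta)$. The move is attempted with probability
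at most $W(A\cup\{u\})/W(A)$. Removing this droplet leaves an element of
$\Omega$, so by \eqref{eq:droplet} a given update is rejected with
probability at most
\begin{equation}\label{eq:reject}
\frac{\sum_{A\in\Omega,\ A\cup\{u\}\notin\Omega}W(A\cup\{u\})}
{\sum_{A\in\Omega}W(A)}\le e^{-\kappa}.
\end{equation}

\emph{Comparison.}
Initially $X\subset\hat X$. The model is ferromagnetic, so an update can
leave $v$ in $X\setminus\hat X$ only if it is rejected or some neighbor
of $v$ is already in $X\setminus\hat X$. Trace this implication
backwards. Each step moves along an edge of $H$ to a strictly earlier
round of the chromatic scan. Thus $v\in X_t\setminus\hat X_t$ requires a
rejection in the component of $v$, within distance $(\Delta+1)t$ of $v$.
A union bound gives
\[
\P_\emptyset(v\in X_t)\le\frac1{16}
+t\,\min\big\{M,\ \Delta^{(\Delta+1)t+1}\big\}\,e^{-\kappa}.
\]
For sufficiently small $c_0$, the right side is at most $1/8$ whenever
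$1\le t\le c_0\max\{e^\kappa/M,\kappa\}$. At those times
$P^tf(\emptyset)\le1/6$, whereas $\mu>5/6$.
\end{proof}

The factor $1/M$ reflects the possibility that a single large droplet
spreads through a large component. The next lemma lets us control it.

\begin{lem}\label{lem:pieces}
Let $s\ge1$. A graph with $n$ vertices and depth at most $D$ can be cut
into components of at most $2s$ vertices by deleting at most $Dn/s$
edges.
\end{lem}

\begin{proof}
In a component with more than $2s$ vertices, carry out the optimal
deletions from the definition of depth, always following a largest
remaining piece. Stop when that piece first has at most $2s$ vertices.
One deletion at most halves its size, so it has more than $s$ vertices.
At most $D$ edges of the original component leave it.

Cut off this piece by deleting only those edges. By \eqref{eq:depth},
the rest of the graph still has depth at most $D$, so we may repeat.
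At most $n/s$ pieces are cut off.
\end{proof}

We now prove the theorem. Put
\[
\ell=\lceil\log_2(4\Delta/\eta)\rceil,\qquad
K=\frac{w_G(\eta)}{2\ell},\qquad
\kappa=\frac{\beta K}{96\Delta}.
\]
By taking $C$ large, we can make $K$ and $\kappa/\log(1/\eta)$ exceed
any prescribed constants. We can also ensure that $\beta$ meets the
condition of Lemma~\ref{lem:ising} at the scales $\eta/2$ and $\eta/4$.
It suffices to obtain $T_f(1/2)\ge e^{\kappa/4}$ from that lemma at one
of these scales.

Suppose first that $w_G(\eta/4)>e^{\kappa/2}$. Lemma~\ref{lem:core}
gives an $(\eta/4,K')$-core with $K'=e^{\kappa/2}/\ell$. The bound in
Lemma~\ref{lem:ising} that does not involve $M$ yields
\[
T_f(1/2)\ge\frac{c_0\beta K'}{96\Delta}\ge e^{\kappa/4}.
\]

Suppose instead that $w_G(\eta/4)\le e^{\kappa/2}$. Delete at most
$\eta n/4$ edges to reach depth at most $e^{\kappa/2}$, and then apply
Lemma~\ref{lem:pieces} with $s=4e^{\kappa/2}/\eta$. The resulting graph
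$G'$ has components of at most $M=8e^{\kappa/2}/\eta$ vertices. It has
lost at most $\eta n/2$ edges, so
$w_{G'}(\eta/2)\ge w_G(\eta)>\ell K$. Lemma~\ref{lem:core} gives an
$(\eta/2,K)$-core in $G'$, and Lemma~\ref{lem:ising} yields
$T_f(1/2)\ge c_0e^\kappa/M\ge e^{\kappa/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

For (a), fix $\epsilon>0$. There is a $\rho>0$ such that
Corollary~\ref{cor:conc}(a) applies with $a=\mu_k$ for all large $k$.
By hyperfiniteness, $t_\rho$ is bounded in $k$.

For (b), there is an $\eta\in(0,1/2]$ such that $w_{G_k}(\eta)\to\infty$
along a subsequence. Apply Theorem~\ref{thm:lower} with a fixed $\beta$
to all sufficiently late members of that subsequence. For the other
indices, take independent spins and $f_k=1$.

For (c), let $f$ be $\Lambda$-Lipschitz and suppose that
$T_f(\epsilon)\le t$. Realize each update as a function of the
neighboring spins and an independent uniform variable. Under a chromatic
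scan, the $t$ uniform variables at one vertex affect at most
$R=\Delta^{(\Delta+1)t+1}$ spins of $X_t$. McDiarmid's inequality,
applied to these $n$ independent groups of variables, gives
\[
\P_x(|f(X_t)-\mu|>2\epsilon)
\le\P_x(|f(X_t)-P^tf(x)|>\epsilon)
\le2\exp\Big\{-\frac{2\epsilon^2n}{\Lambda^2R^2}\Big\}.
\]
Integrating over $x\sim\pi$ gives the same bound for
$\pi(|f-\mu|>2\epsilon)$. \qed

\section{Discussion}

For bounded interactions on hyperfinite graphs of bounded degree,
function-specific mixing at a fixed accuracy can be established from the
target distribution alone. No information about the eigenvectors or
bottlenecks of the chain is required. On every other bounded-degree
graph sequence, equilibrium concentration is not enough.

The guarantees have two limitations. First, they concern an accuracy
that does not shrink with $n$, and they do not resolve fluctuations of
order $n^{-1/2}$. Second, the number of sweeps grows very quickly as
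$\rho$ decreases. Proposition~\ref{prop:lattice} shows that this growth
cannot be avoided without further assumptions on the model.

Several questions remain open. Our proofs do not cover hard constraints
or unbounded interactions. We do not know whether
Theorem~\ref{thm:lower} holds for every scan order. We also do not know
whether Theorem~\ref{thm:master} has a matching lower bound
$P^t(x,\cdot)\ge e^{-\rho n}\pi$ after a bounded number of sweeps. Such
a bound would require passing between coexisting phases at a small cost
per vertex.

\begin{thebibliography}{99}\small

\bibitem{AALV} D. Aharonov, I. Arad, Z. Landau and U. Vazirani. The
detectability lemma and quantum gap amplification. \emph{STOC}, 2009.

\bibitem{AAV} A. Anshu, I. Arad and T. Vidick. Simple proof of the
detectability lemma and spectral gap amplification. \emph{Phys. Rev. B}
93, 2016.

\bibitem{BKMP} N. Berger, C. Kenyon, E. Mossel and Y. Peres. Glauber
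dynamics on trees and hyperbolic graphs. \emph{Probab. Theory Related
Fields} 131, 2005.

\bibitem{BL} B. Bollob\'as and I. Leader. Edge-isoperimetric
inequalities in the grid. \emph{Combinatorica} 11, 1991.

\bibitem{Chen} Z. Chen. Combinatorial approach for factorization of
variance and entropy in spin systems. \emph{SODA}, 2024.

\bibitem{CLV} Z. Chen, K. Liu and E. Vigoda. Optimal mixing of Glauber
dynamics: entropy factorization via high-dimensional expansion.
\emph{STOC}, 2021.

\bibitem{DaSi} E. B. Davies and B. Simon. Ultracontractivity and the
heat kernel for Schr\"odinger operators and Dirichlet Laplacians.
\emph{J. Funct. Anal.} 59, 1984.

\bibitem{DS} Z. Dvo\v{r}\'ak and J.-S. Sereni. On fractional fragility
rates of graph classes. \emph{Electron. J. Combin.} 27, 2020.

\bibitem{EAM} A. El Alaoui and A. Montanari. On the computational
tractability of statistical estimation on amenable graphs.
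arXiv:1904.03313, 2019.

\bibitem{Elek} G. Elek. The combinatorial cost. \emph{Enseign. Math.}
53, 2007.

\bibitem{Ellis} R. S. Ellis. \emph{Entropy, Large Deviations, and
Statistical Mechanics}. Springer, 1985.

\bibitem{GM} A. Gelman and X.-L. Meng. Simulating normalizing constants:
from importance sampling to bridge sampling to path sampling.
\emph{Statist. Sci.} 13, 1998.

\bibitem{GG} S. Geman and D. Geman. Stochastic relaxation, Gibbs
distributions, and the Bayesian restoration of images. \emph{IEEE Trans.
Pattern Anal. Mach. Intell.} 6, 1984.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and
minimum mean-square error in Gaussian channels. \emph{IEEE Trans.
Inform. Theory} 51, 2005.

\bibitem{Holley} R. Holley. Free energy in a Markovian model of a
lattice spin system. \emph{Comm. Math. Phys.} 23, 1971.

\bibitem{HS} R. Holley and D. Stroock. Logarithmic Sobolev inequalities
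and stochastic Ising models. \emph{J. Stat. Phys.} 46, 1987.

\bibitem{JS} K. Jung and D. Shah. Local algorithms for approximate
inference in minor-excluded graphs. \emph{NIPS}, 2007.

\bibitem{LT} R. J. Lipton and R. E. Tarjan. Applications of a planar
separator theorem. \emph{SIAM J. Comput.} 9, 1980.

\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and
D. X. Wu. Locally stationary distributions: a framework for analyzing
slow-mixing Markov chains. arXiv:2405.20849, 2024.

\bibitem{RRJW} M. Rabinovich, A. Ramdas, M. I. Jordan and
M. J. Wainwright. Function-specific mixing times and concentration away
from equilibrium. arXiv:1605.02077, 2016.

\bibitem{Sch} R. H. Schonmann. Slow droplet-driven relaxation of
stochastic Ising models in the vicinity of the phase coexistence region.
\emph{Comm. Math. Phys.} 161, 1994.

\bibitem{Shriver} C. Shriver. Free energy, Gibbs measures, and Glauber
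dynamics for nearest-neighbor interactions. \emph{Comm. Math. Phys.}
398, 2023.

\bibitem{YK} C. Yin and V. Khemani. Fast mixing and thermal phases from
strong decay of correlations. arXiv:2611.17433, 2026.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:lattice}}

Let $\pi_0(A)\propto e^{-\beta|\partial A|}$ be the Ising model on a
cube of side $L$ with free boundary, and put $a=L^{d-1}$. Call a
configuration \emph{low} if $|A|<L^d/4$, \emph{high} if $|A|>3L^d/4$,
and \emph{middle} otherwise. We first give a Peierls argument showing
that, for $\beta$ large in terms of $d$,
\begin{equation}\label{eq:middle}
\pi_0(\text{middle})\le e^{-a/8}.
\end{equation}

Call two edges adjacent if they lie on a common unit square, and call
the connected components of $\partial A$ \emph{contours}. A contour
$\gamma$ meets every unit square in an even number of edges, so it is
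itself the boundary of a vertex set. Let $\inn\gamma$ be the smaller of
that set and its complement. The isoperimetric inequality in the cube
\cite{BL} gives $|\inn\gamma|^{1-1/d}\le|\gamma|$. Hence
$|\inn\gamma|\le\min\{|\gamma|^2,L|\gamma|\}$.

Either $A$ or its complement is the symmetric difference of the
interiors of the contours. So in a middle configuration, the sum
$\Sigma$ of the sizes of these interiors is at least $L^d/4$. Flipping
interiors shows that prescribed contours $\gamma_1,\dots,\gamma_r$ all
occur with probability at most $\prod_ie^{-\beta|\gamma_i|}$. There are
at most $L^dC_d^{\,j}$ possible contours of size $j$. Consequently, for
large $\beta$,
\[
\pi_0(e^{\Sigma/L})
\le\prod_\gamma\Big(1+e^{-\beta|\gamma|}\big(e^{|\inn\gamma|/L}-1\big)\Big)
\le\exp\Big\{\frac1L\sum_\gamma|\gamma|^2e^{(1-\beta)|\gamma|}\Big\}
\le e^{a/8}.
\]
Markov's inequality gives \eqref{eq:middle}.

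For large $L$, symmetry shows that low and high configurations each have
$\pi_0$-probability at least $1/3$. Add a field by setting
$W(A)=\pi_0(A)e^{|A|/(16L)}$. The total weights then satisfy
\[
\tfrac13\le W(\text{low})\le e^{a/64},\qquad
W(\text{middle})\le e^{-a/16},\qquad
W(\text{high})\ge\tfrac13e^{3a/64}.
\]
Place independent copies of this model on
$k=\lfloor R/L\rfloor^d\ge n/(2L)^d$ disjoint cubes in the box, and let
the other spins be independent. Let $\varrho$ be the fraction of plus
spins in these cubes, and put $f=\min\{1,3\varrho/2\}$.

At equilibrium, a cube fails to be high with probability at most
$6e^{-a/32}$. The event $f<1$ requires at least $k/9$ such failures.
For large $L$ it therefore has probability at most
\[
2^k(6e^{-a/32})^{k/9}\le e^{-cn/L}\le1/100 .
\]

Now start with all spins minus. In each cube, use the coupling from
Lemma~\ref{lem:ising}, with $\Omega$ the set of low configurations. By
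the left side of \eqref{eq:reject}, each update is rejected with
probability at most $W(\text{middle})/W(\text{low})\le3e^{-a/16}$. In
any scan order, the cube stays low until its first rejection. For
$t\le e^{a/32}$ and large $L$, it follows that
\[
\E\varrho(X_t)\le\tfrac14+3tL^de^{-a/16}\le\tfrac9{32}.
\]
Hence $\E f(X_t)\le27/64<\mu-1/2$ at all these times. \qed

\section{Proofs for Section~\ref{sec:apps}}

\subsection{Proof of Corollary~\ref{cor:family}}

The function $\mu$ is nondecreasing on the whole real line, with values
in $[0,1]$. For $\nu=P_\theta^t(x,\cdot)$, Theorem~\ref{thm:master} and
the convexity of $\psi$ give
\begin{equation}\label{eq:mgf}
\nu(e^{\pm hnf})\le e^{h^2n+n[\psi(\theta\pm h)-\psi(\theta)]}
\le e^{h^2n\pm hn\mu(\theta\pm h)} .
\end{equation}
By Jensen's inequality,
$\mu(\theta-h)-h\le\nu(f)\le\mu(\theta+h)+h$. Part (a) follows because
$\int_0^1[\mu(\theta+h)-\mu(\theta-h)]\,d\theta\le2h$.

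For (b), apply Markov's inequality to \eqref{eq:mgf} and take a union
bound. With the stated probability,
\[
\mu((j-1)h)-2h\le f(X^{(j)})\le\mu((j+1)h)+2h\qquad\text{for all }j .
\]
Since $\psi(1)=\int_0^1\mu$, monotonicity gives
$h\sum_j\mu((j+1)h)\le\psi(1)+2h$ and
$h\sum_j\mu((j-1)h)\ge\psi(1)-h$. Summing over $j$ proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:bayes}}

Fix $\delta>0$. By hyperfiniteness there is a set $S\subset V$ with
$|S|\le\delta n$ such that every component $B$ of $G-S$ has at most
$M=M(\delta)$ vertices. Let $N(B)\subset S$ be the set of outside
neighbors of $B$. For $v\in B$, define
\[
g_v(x,y)=\E[X_v^*\mid X^*_{N(B)}=x_{N(B)},\,Y_B=y_B],\qquad
h_v(y)=\E[X_v^*\mid Y_B=y_B].
\]
Put $F(x,y)=n^{-1}\sum_{v\notin S}|g_v(x,y)-h_v(y)|$.

\paragraph{The function $F$ is small on average.}
The derivative in $s$ of the mutual information $I(X_B^*;Y_B)$ is half
the minimum mean-square error \cite{GSV}. Apply this identity with and
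without conditioning on $X^*_{N(B)}$, and subtract. This gives
\[
\int_0^{s_1}\sum_{v\in B}\E(g_v-h_v)^2\,ds
=2I(X^*_{N(B)};Y_B)\big|_{s=s_1}\le2|N(B)| .
\]
Since $\sum_B|N(B)|\le\Delta\delta n$, Cauchy--Schwarz yields
\begin{equation}\label{eq:Fsmall}
\int_{s_0}^{s_1}\E F(X^*,Y)\,ds\le\sqrt{2\Delta\delta s_1}.
\end{equation}

\paragraph{Two exponential bounds for the posterior.}
The conditional mean of $|g_v-h_v|$ given $X^*$ is a multilinear
polynomial in the spins on $B\cup N(B)$, with coefficients bounded by
$2$. In this polynomial, replace each spin $X_u^*$ by
$\sign(Y_u)/\alpha$, where $\alpha=\E\sign(\sqrt s+Z_u)$. Note that
$\alpha$ is bounded away from zero for $s\ge s_0$. Sum over $v\notin S$
and divide by $n$ to obtain a function $\hat F(Y)$.

The observations are independent given $X^*$, so $F(X^*,Y)-\hat F(Y)$
has conditional mean zero. There is a constant $C_1$, depending on $M$,
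$\Delta$ and $s_0$, such that $|\hat F|\le C_1$ and changing one
observation changes $F-\hat F$ by at most $C_1/n$. McDiarmid's
inequality therefore gives
\begin{equation}\label{eq:b1}
\E\,\pi_Y\big(F(\cdot,Y)>\hat F(Y)+\delta\big)\le e^{-cn},
\end{equation}
where $c>0$ depends only on $\delta$ and $C_1$.

Under $\pi_Y$ and given $x_S$, the blocks are independent and $x_v$ has
mean $g_v(x,Y)$. After decreasing $c$ to at most $\delta^2/(2M)$,
Hoeffding's inequality gives, for every $Y$ and all signs $\xi_v$,
\begin{equation}\label{eq:b2}
\pi_Y\Big(\frac1n\sum_{v\notin S}\xi_v(x_v-g_v)>\delta\Big)\le e^{-cn}.
\end{equation}

\paragraph{Transfer to the sampler.}
Let $\nu_Y\le e^{cn/2}\pi_Y$ be any measurable family of probability
laws. Choose $\xi_v$ to be the sign of $\nu_Y(x_v)-h_v(Y)$. By
\eqref{eq:b2} and then \eqref{eq:b1},
\begin{align*}
\E\,\frac1n\sum_{v\notin S}|\nu_Y(x_v)-h_v|
&\le\delta+2e^{-cn/2}+\E\,\nu_Y(F)\\
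&\le\E F(X^*,Y)+2\delta+(4+C_1)e^{-cn/2}.
\end{align*}
This applies to $\pi_Y$ itself. By Theorem~\ref{thm:master} with
$\rho=c/2$, it also applies to the law of the sampler from the
maximizing start, once $t\ge t_\rho$.

The vertices of $S$ contribute at most $2\delta$ to the error. So the
integrand in the corollary is at most
\[
2\,\E F(X^*,Y)+6\delta+2(4+C_1)e^{-cn/2}.
\]
In view of \eqref{eq:Fsmall}, choose $\delta$ small, let $T$ bound
$t_\rho$ over the family, and finally choose $n_0$ large. \qed

\end{document}
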